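# Blind Calibration in Compressed Sensing for Worst-Case Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressed sensing, $2K$ calibrated sensors suffice to determine every $K$-sparse signal. We ask what this number becomes when each sensor has an unknown positive gain and measures $P$ unknown, linearly independent $K$-sparse signals, which must be recovered up to a common scale. For sufficiently large signal dimension we find the exact minimum over all real measurement matrices. It is $4K-2$ for $P=2$ and $3K-1$ for every $P\ge3$, so that signals beyond the third save no sensor. For nonnegative signals the minimum is $\lceil P(2K-1)/(P-1)\rceil$, which does decrease to $2K$. For Gaussian matrices, fixed $P$ and signal density $\rho<1/2$, we prove a sharp phase transition at measurement rate $4\rho$ for $P=2$ and $3\rho$ for $P\ge3$. Above it, all well-conditioned families of signals are determined, and recovery is stable to noise if the gains are bounded above and below. Below it, uniqueness fails for some such families even with arbitrarily small distortions. The results are information-theoretic: we do not give an efficient decoder.

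## 1 Introduction

Compressed sensing has two kinds of guarantees. A typical $K$-sparse signal is determined by about $K$ linear measurements. A device that must work for *every* $K$-sparse signal needs $2K$, and a generic measurement matrix attains this number [2]. Both statements assume that the sensors are calibrated.

When the gains of the sensors are unknown, one can try to infer them together with several unknown sparse signals. Schülke, Caltagirone, Krzakala and Zdeborová [1] studied this *blind calibration* problem for $P$ independent random signals. By counting unknowns they obtained a lower bound of $PK/(P-1)$ sensors. In their experiments, the performance of message passing approaches that of calibrated compressed sensing as $P$ grows. For typical signals, then, the cost of not knowing the gains disappears with enough data.

In blind calibration, however, the user does not choose the training signals. We therefore ask for the counterpart of the number $2K$. How many uncalibrated sensors are needed to recover *all* families of $P$ sparse signals, and does the cost of calibration still disappear as $P$ grows?

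### 1.1 Setting

We use the product transfer function of [1, 3]. A known matrix $F\in\mathbb R^{M\times N}$ with rows $f_\mu$ produces the readings

$$
y_{\mu l}=\frac{f_\mu\cdot x_l+w_{\mu l}}{d_\mu},\qquad \mu=1,\dots,M,\quad l=1,\dots,P. \tag{1}
$$

The gains $d_\mu>0$ are unknown, and the noise $w_{\mu l}$ is zero unless stated otherwise. Throughout, $1\le K\le N$ and $P\ge2$. The matrix $X=(x_1,\dots,x_P)$ is *admissible* if its columns are linearly independent and each has at most $K$ nonzero entries. The supports are unknown and may overlap in any way.

Two pairs $(X,d)$ and $(X',d')$ give the same readings exactly when

$$
FX'=GFX,\qquad G=\operatorname{diag}(g_\mu),\quad g_\mu=d'_\mu/d_\mu . \tag{2}
$$

We call $F$ *universal* if (2), with $X,X'$ admissible and all $g_\mu>0$, implies $X'=\lambda X$ for some $\lambda$. In that case $g_\mu=\lambda$ for every sensor with a nonzero reading, so these gains are also determined up to the same scale. We call $F$ *universal for nonnegative signals* if the implication holds whenever $X,X'\ge0$.

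A matrix is *generic* if its entries are algebraically independent over $\mathbb Q$. A matrix drawn from a probability density is generic almost surely. All square submatrices of a generic matrix are invertible. We write $\|\cdot\|$ for the Euclidean and Frobenius norms.

### 1.2 Relation to previous work

Convex methods for blind calibration were proposed in [3, 4]. The message passing approach of [1] was extended in [5], and its state evolution was derived in [6]. The phase diagrams in these works concern random signals.

The closest identifiability results are those of Li, Lee and Bresler [7, 8]. For complex signals with a common support of size $K$, they prove uniqueness for almost all matrices, gains and signals when $M>2K$ and $(M-1)/(M-2K)\le P\le K$ [8, Theorem 2.2]. This requires $4K-1$ sensors for $P=2$ and $3K$ for $P=3$. In these two cases we use one sensor fewer, cover every admissible family, and need no common support. For larger $P$ we show that the exceptional signals change the answer at leading order.

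Kech and Krahmer [9] treat all inputs, but for generic bilinear maps, where about twice as many measurements as unknowns are needed. The map (1) is not generic in their sense. The same rule would give $MP\gtrsim2(KP+M)$, which excludes $P=2$ and tends to $2K$ for large $P$. Neither prediction holds here.

For $P=2$, the readings give the phases of $F(x_1+ix_2)$. Chen and Ng study uniform recovery from phases, for dense [10] and for sparse signals [11]. Their matrices are complex, and their uniform bounds are sharp at best up to constant factors.

Several of our tools are borrowed. Proving injectivity by a dimension count is standard in phase retrieval [12]. Our exact lower bounds use Skopenkov's solution [13] of Menger's problem on products of graphs, which extends a theorem of Ummel [14]. Section 2.3 follows the Borsuk–Ulam approach to the van Kampen–Flores theorem [15]. Section 3 balances covering numbers against small-ball probabilities on separate regions, as is done for random matrices in [16].

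### 1.3 Contributions

Define

$$
M_+=\left\lceil \frac{P(2K-1)}{P-1}\right\rceil,\qquad
M_\pm=\max(M_+,\,3K-1)=\begin{cases}4K-2,&P=2,\\ 3K-1,&P\ge3.\end{cases} \tag{3}
$$

**Theorem 1.**

(a) *For every $N$, a generic $F$ with $M\ge M_\pm$ is universal. A generic $F$ with positive entries and $M\ge M_+$ is universal for nonnegative signals.*

(b) *There is $N_0(K,P)$ such that, for $N\ge N_0$, no real matrix with $M<M_\pm$ is universal, and none with $M<M_+$ is universal for nonnegative signals.*

(c) *Let $N\ge 2K+P-1$ and let $F$ have no zero entry. If $M\le M_\pm-2$, then for every $\varepsilon\in(0,1)$ universality fails already for gains in $[1-\varepsilon,1+\varepsilon]$. The same holds for nonnegative signals if $M\le M_+-2$.*

Thus unknown gains cost exactly $K-1$ extra sensors for every $P\ge3$. The reason is that $P-1$ of the signals can all give zero readings on the same $K-1$ sensors. These sensors then stay uncalibrated, and the last signal needs $2K$ others. The main work is to show that no other configuration is worse. Nonnegative signals measured by a positive matrix give no zero readings, and $M_+=2K$ as soon as $P\ge2K$.

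Our second result places these numbers in the $(\rho,\alpha)$ plane of [1] and shows that they do not depend on exact arithmetic. Put

$$
\alpha_{\rm wc}=\rho\,\max\Big(3,\frac{2P}{P-1}\Big).
$$

**Theorem 2.** *Fix $P\ge2$. Let $F$ have independent $\mathcal N(0,1/N)$ entries, with $K/N\to\rho\in(0,1/2)$ and $M/N\to\alpha$.*

(a) *If $\alpha>\alpha_{\rm wc}$ and $\kappa\ge1$, there is $c=c(\alpha,\rho,P,\kappa)>0$ such that, for large $N$, with probability at least $1-e^{-cN}$,*

$$
\|FX'-GFX\|\ \ge\ c\,\min_{\lambda}\|X'-\lambda X\| \tag{4}
$$

*for all admissible $X$ of condition number at most $\kappa$, all $X'$ with $K$-sparse columns, and all diagonal $G$.*

(b) *If $\alpha<\alpha_{\rm wc}$ and $N$ is large, then almost surely, for every $\varepsilon>0$, equation (2) has a solution with $|g_\mu-1|\le\varepsilon$ in which $X,X'$ are admissible, not proportional, and of condition number at most $1+\varepsilon$.*

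Section 3.3 deduces from (4) an error bound that is linear in the noise.

## 2 The worst-case counting bound

For fixed $G$ and fixed supports, each column of (2) is a homogeneous system of $M$ equations in $2K$ unknowns. Its solvability should impose $M-2K+1$ conditions on the $M-1$ ratios of the $g_\mu$. One therefore expects no ambiguity when $P(M-2K+1)\ge M$, which is the condition $M\ge M_+$. These conditions need not be independent, since all signals share the matrix $F$. The next proposition states what the count does imply.

**Proposition 3.** *Let $F$ be generic and $M\ge M_+$. If (2) holds with $X,X'$ admissible and $G$ invertible, then $x'_l$ is a multiple of $x_l$ for at least one $l$.*

*Proof of Theorem 1(a).* By Proposition 3, $x'_l=\lambda x_l$ for some $l$ and $\lambda$. Hence $g_\mu=\lambda$ on the set $B=\{\mu:f_\mu\cdot x_l\ne0\}$.

A nonzero $K$-sparse vector is orthogonal to at most $K-1$ rows of a generic matrix. So $|B|\ge2K$ when $M\ge3K-1$. If $F$ is positive and $x_l\ge0$, then $|B|=M\ge M_+\ge2K$. In both cases, the columns of $X'-\lambda X$ are $2K$-sparse and orthogonal to at least $2K$ rows of $F$. They therefore vanish. ∎

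The proof does not use positivity of the gains. For signals without a sign constraint it also works unchanged over $\mathbb C$.

### 2.1 Generic matrices

We count dimensions by transcendence degrees. Let $L$ be a finitely generated subfield of $\mathbb R$ and $A$ a set of sensors. Suppose that for each $\mu\in A$, the entries of $f_\mu$ have transcendence degree at most $N-c_\mu$ over $L$. This is the case if $f_\mu$ satisfies $c_\mu$ independent linear equations with coefficients algebraic over $L$. Genericity gives $|A|N\le\operatorname{trdeg}L+\sum_{\mu\in A}(N-c_\mu)$, that is,

$$
\sum_{\mu\in A}c_\mu\le\operatorname{trdeg}L. \tag{5}
$$

We first consider a single signal.

**Lemma 4.** *Let $F$ be generic, let $S,S'$ be sets of $K$ coordinates, and let $g$ take $t\ge1$ distinct values, all nonzero, on a set $A$ of sensors. Suppose that*

$$
Z=\{(x,x')\in\mathbb R^S\times\mathbb R^{S'}:\ f_\mu\cdot(x'-g_\mu x)=0\ \text{ for all }\mu\in A\}
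$$

*contains a pair in which $x'$ is not a multiple of $x$. Write $k=\dim Z=2K-|A|+e$, so that $e\ge0$. Then $ke\le t-1$.*

*Proof.* For each value $\lambda$ of $g$ on $A$, let $\pi_\lambda(x,x')=x'-\lambda x$.

Suppose first that every $\pi_\lambda$ is injective on $Z$. Rescale $x'$ and $g$ so that one value of $g$ is $1$. A reduced echelon basis of $Z$ has at most $k(2K-k)$ entries other than $0$ and $1$. Let $L$ be generated by these entries and by the values of $g$ on $A$. Each $f_\mu$ with $\mu\in A$ is orthogonal to the $k$-dimensional space $\pi_{g_\mu}(Z)$, which is defined over $L$. By (5), $k|A|\le k(2K-k)+t-1$, which is the claim.

Suppose now that some $\pi_\lambda$ is not injective on $Z$, and let $A_\lambda=\{\mu\in A:g_\mu=\lambda\}$. The kernel consists of the pairs $(x,\lambda x)$ with $x\in\mathbb R^{S\cap S'}$ orthogonal to the rows in $A\setminus A_\lambda$. Being nonzero, it has dimension $|S\cap S'|-|A\setminus A_\lambda|$. The image is nonzero by hypothesis. It consists of vectors in $\mathbb R^{S\cup S'}$ orthogonal to the rows in $A_\lambda$, so its dimension is at most $|S\cup S'|-|A_\lambda|$. Adding the two dimensions gives $k\le2K-|A|$. Hence $e=0$. ∎

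*Proof of Proposition 3.* We have $M\ge2K$, and $M_+=2K$ when $P=2K$. By discarding signals we may therefore assume $P\le2K$. Suppose that no $x'_l$ is a multiple of $x_l$.

**Degenerate gains.** Let $n(\lambda)=\dim\ker(X'-\lambda X)$. If $X^+$ is a left inverse of $X$, this kernel lies in the $\lambda$-eigenspace of $X^+X'$. Hence $\sum_\lambda n(\lambda)\le P$. Moreover, every $\lambda$ with $n(\lambda)\ge1$ is algebraic over the field generated by the entries of $X$ and $X'$.

Let $E$ be the set of values of $g$ with $n(\lambda)\ge2$. Put $T=|E|\le P/2$ and $A=\{\mu:g_\mu\in E\}$. Let $E_l$ be the set of $\lambda\in E$ for which column $l$ of $X'-\lambda X$ lies in the span of the preceding columns. Put $t_l=|E_l|$ and $A_l=\{\mu:g_\mu\in E_l\}$. Each $\lambda\in E$ belongs to exactly $n(\lambda)$ of the sets $E_l$, so

$$
\sum_l t_l\le P,\qquad \sum_{\mu\in A}\operatorname{rank}(X'-g_\mu X)=P|A|-\sum_l|A_l|. \tag{6}
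$$

Choose sets $S_l,S'_l$ of size $K$ containing the supports of $x_l,x'_l$. Let $Z_l$ be the space of Lemma 4 for $(S_l,S'_l,A_l)$, and write its dimension as $k_l=2K-|A_l|+e_l$. It contains $(x_l,x'_l)$. Thus $k_le_l\le t_l-1$ if $t_l\ge1$, while $e_l=0$ if $t_l=0$.

**Counting parameters.** We normalize in a way that changes none of these integers. If $T\ge1$, rescale $(X',g)$ so that $1\in E$. Next, rescale each pair $(x_l,x'_l)$ so that one entry of $x_l$ is $1$. Finally, if $T=0$, rescale $(X',g)$ so that one entry of $x'_1$ is $1$.

Let $L_0=\mathbb Q(E)$ and $L_l=L_{l-1}(x_l,x'_l)$. The pair $(x_l,x'_l)$ lies in the space of all $(x,x')\in\mathbb R^{S_l}\times\mathbb R^{S'_l}$ such that

$$
x'-\lambda x\in\operatorname{span}\{x'_m-\lambda x_m:m<l\}\quad\text{for all }\lambda\in E_l .
$$

This space is defined over $L_{l-1}$, and by (2) it is contained in $Z_l$. Since one entry of $x_l$ equals $1$, the extension $L_l/L_{l-1}$ has transcendence degree at most $k_l-1$. The normalization of $(X',g)$ saves one more parameter, in $L_0$ if $T\ge1$ and in $L_1$ if $T=0$. Hence

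$$
\operatorname{trdeg}L_P\le T-1+\sum_l(k_l-1). \tag{7}
$$

**Counting equations.** We apply (5) to all sensors, with $L=L_P$. For $\mu\in A$, take $c_\mu=\operatorname{rank}(X'-g_\mu X)$. For $\mu\notin A$ we can take $c_\mu=P-1$. Indeed, if $n(g_\mu)=1$, then $f_\mu$ satisfies $P-1$ independent equations with coefficients algebraic over $L_P$. If $n(g_\mu)=0$, it satisfies $P$ independent equations over $L_P(g_\mu)$, an extension of transcendence degree at most one. Combining (5), (6) and (7) gives

$$
M(P-1)+|A|-T\ \le\ P(2K-1)-1+\sum_l e_l .
$$

This contradicts $M\ge M_+$ once we show that

$$
\sum_l e_l\le|A|-T. \tag{8}
$$

**Bounding the excess.** If all $e_l$ vanish, (8) holds because every element of $E$ is a value of $g$. Otherwise, among the indices with $e_l\ge1$, choose $l$ with the smallest $k_l$. Since

$$
|A|-T\ge|A_l|-t_l=2K-k_l+e_l-t_l
$$

and $P\le2K$, it suffices to show that $k_l+t_l+\sum_{j\ne l}e_j\le P$.

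If $e_j=0$ for all $j\ne l$, this follows from $k_l\le t_l\le T\le P/2$. If $e_m\ge1$ for some $m\neq l$, then

$$
k_l+e_m\le k_m+e_m\le k_me_m+1\le t_m .
$$

Every remaining index satisfies $e_j\le t_j$, so the total is at most $\sum_jt_j\le P$. This proves (8). ∎

### 2.2 Arbitrary matrices

We use the following theorem [13, Theorem 1, topological version]: *if $\Gamma$ is the complete graph on five vertices and $n\ge1$, there is no continuous injection of $\Gamma^n$ into $\mathbb R^{2n}$.*

Take disjoint blocks of coordinates, and let $\mathcal S_l$ be the set of $K$-sparse probability vectors supported in block $l$. This set is the $(K-1)$-skeleton of a simplex. If the block is large enough, it contains a copy of any given finite complex of dimension $K-1$, and in particular of $\Gamma^{K-1}$. Therefore, for every $p\ge1$,

$$
\mathcal S_1\times\dots\times\mathcal S_p\ \text{ has no continuous injection into }\ \mathbb R^{2p(K-1)}. \tag{9}
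$$

For $K=1$ this is immediate, since the product has more than one point.

*Proof of Theorem 1(b).* We may assume $M\le4K$. Then at least $N/3^{4K}$ columns of $F$ have the same sign pattern in $\{-,0,+\}^M$. Keep only these columns, delete the rows that vanish on them, and change the signs of the negative rows. Both kinds of universality are preserved, and $M$ does not increase. If no row remains, universality fails. We may thus assume that $F$ has positive entries and as many columns as we need.

**The bound $M_+$.** Suppose that $F$ is universal for nonnegative signals. For nonzero $x\ge0$, let $\varphi(x)$ be the entrywise logarithm of $Fx$, taken modulo constant vectors. Consider the continuous map

$$
\Phi:\mathcal S_1\times\dots\times\mathcal S_P\to\mathbb R^{(P-1)(M-1)},\qquad
\Phi(X)=\big(\varphi(x_l)-\varphi(x_1)\big)_{l\ge2}.
$$

Suppose that $\Phi(X)=\Phi(X')$, and set $g_\mu=(Fx'_1)_\mu/(Fx_1)_\mu$. Then $Fx'_l=c_l\,GFx_l$ for some $c_l>0$. By universality, $x'_l/c_l=\lambda x_l$ for all $l$. Since $x_l$ and $x'_l$ are probability vectors, they are equal. So $\Phi$ is injective, and (9) gives

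$$
(P-1)(M-1)\ge2P(K-1)+1 .
$$

This is $M\ge M_+$.

**The bound $3K-1$.** Suppose that $F$ is universal. We already know that $M\ge M_+\ge2K$. Assume $M\le3K-2$, and let $B$ be a set of $K-1$ sensors. At most $2K-1$ sensors lie outside $B$.

Apply (9), with $p=1$, to the map $\varphi$ formed from the sensors outside $B$. After rescaling, we obtain non-proportional, nonnegative $K$-sparse vectors $x,x'$ in the first block with $(Fx)_\mu=(Fx')_\mu$ for all $\mu\notin B$. The ratios $g_\mu=(Fx')_\mu/(Fx)_\mu$ are positive, and they equal $1$ outside $B$.

On $P-1$ further disjoint sets of $K$ coordinates, choose nonzero vectors $u_2,\dots,u_P$ orthogonal to the rows in $B$. Then $GFu_l=Fu_l$. The admissible matrices $(x,u_2,\dots,u_P)$ and $(x',u_2,\dots,u_P)$ satisfy (2) and are not proportional, a contradiction. ∎

### 2.3 Small distortions

The experiments of [1] use gains close to $1$. The next proposition shows that such prior knowledge helps very little in the worst case. It implies Theorem 1(c) and Theorem 2(b).

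**Proposition 5.** *Let $F$ have no zero entry, let $N\ge2K+P-1$, and let $\varepsilon>0$. In each case below, (2) has a solution with $X,X'$ admissible and not proportional, and with $|g_\mu-1|\le\varepsilon$.*

(i) *$M(P-1)\le P(2K-1)-2$. Here $X,X'$ can be taken nonnegative, with condition number at most $1+\varepsilon$.*

(ii) *$M\le3K-3$. If moreover $K\ge P$ and $M\le3K-P-1$, the condition numbers can be taken at most $1+\varepsilon$.*

*Proof.* Write $\mathbf e_1,\mathbf e_2,\dots$ for the coordinate vectors.

(i) Let $H$ be the space of vectors with zero sum on the $2K-1$ coordinates $P+1,\dots,P+2K-1$. On these coordinates define $\psi(v)=(v-\operatorname{median}(v))_+$. The map $\psi$ is continuous, and its values are $(K-1)$-sparse. Also, $\psi(v)-\psi(-v)=v-\operatorname{median}(v)$ is nonzero for every nonzero $v\in H$.

For $\xi=(v_1,\dots,v_P,s_2,\dots,s_P)\in H^P\times\mathbb R^{P-1}$, with $s_1=0$, put

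$$
x_l(\xi)=(1+s_l)\mathbf e_l+\psi(v_l).
$$

Restrict $\xi$ to a small sphere about the origin. This sphere has dimension $P(2K-1)-2$. On it, the $M(P-1)$ ratios $(Fx_l)_\mu/(Fx_1)_\mu$ with $l\ge2$ are continuous, because $F_{\mu1}\neq0$. By the Borsuk–Ulam theorem, they all agree at some pair of points $\pm\xi$.

Then $X=X(\xi)$ and $X'=X(-\xi)$ satisfy (2) with $g_\mu=(Fx'_1)_\mu/(Fx_1)_\mu$. They are distinct and have the same nonzero $(1,1)$ entry, so they are not proportional. As the radius tends to zero, both tend to $(\mathbf e_1,\dots,\mathbf e_P)$, and $g_\mu\to1$.

(ii) Let $B$ be a set of $b=\max(0,M-2K+2)\le K-1$ sensors. At most $2K-2$ rows lie outside $B$, so some nonzero $v$ supported on $\{1,\dots,2K-1\}$ is orthogonal to all of them. Write $v=v'-v''$, with $v'$ supported on $\{1,\dots,K\}$ and $v''$ on $\{K+1,\dots,2K-1\}$.

The vectors $x=\mathbf e_1+\delta v''$ and $x'=\mathbf e_1+\delta v'$ are distinct and $K$-sparse. The ratios $g_\mu=(Fx')_\mu/(Fx)_\mu$ equal $1$ outside $B$ and tend to $1$ as $\delta\to0$.

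Consider the vectors supported on $\{2,\dots,N\}$ that are orthogonal to the rows in $B$. They form a space of dimension at least $P-1$, and Gaussian elimination gives it a basis of $(b+1)$-sparse vectors. Take $u_2,\dots,u_P$ from this basis. For small $\delta$, the matrices $(x,u_2,\dots,u_P)$ and $(x',u_2,\dots,u_P)$ have the required properties. Under the extra hypothesis we have $K-b\ge P-1$, so the $u_l$ can instead be chosen orthonormal and supported on $\{2,\dots,K+1\}$. ∎

## 3 The phase transition for Gaussian matrices

We now prove Theorem 2(a). It suffices to treat $P=2$ and $P=3$. Indeed, for $P>3$ let $r$ be the left side of (4), and apply the case $P=3$ to each triple of columns $(1,2,l)$. This gives numbers $\lambda_l$ with $\|x'_m-\lambda_lx_m\|\le r/c$ for $m\in\{1,2,l\}$. Hence $|\lambda_l-\lambda_3|\,\|x_1\|\le2r/c$, and so $\|x'_l-\lambda_3x_l\|\le(1+2\kappa)r/c$ for every $l$.

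In Sections 3.1 and 3.2 we multiply $F$ by $\sqrt N$, so that its rows are standard Gaussian. The constants $c,C$ may depend on quantities fixed earlier, but not on $N$ or on the scale $\eta$. We use throughout the event $\|F\|_{\rm op}\le C\sqrt N$, which has probability at least $1-e^{-N}$.

### 3.1 Eliminating the gains

Rescale $X$ so that its singular values lie in $[1,\kappa]$. We may assume that $\delta=\min_\lambda\|X'-\lambda X\|$ is positive, and write

$$
X'=\lambda X+\delta V,\qquad \|V\|=1,\qquad \langle V,X\rangle=0 .
$$

Let $\Omega$ be the set of all pairs $(X,V)$ obtained in this way. Define

$$
q(f)=X^{\mathsf T}f\times V^{\mathsf T}f,\qquad Q(X,V)=\sum_\mu\|q(f_\mu)\|,
$$

where $\times$ is the determinant for $P=2$ and the cross product for $P=3$.

Row $\mu$ of $FX'-GFX$ is $\delta V^{\mathsf T}f_\mu+(\lambda-g_\mu)X^{\mathsf T}f_\mu$. Taking its product with $X^{\mathsf T}f_\mu$ and applying Cauchy–Schwarz gives

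$$
\delta\,Q(X,V)\le\|FX\|\,\|FX'-GFX\|\le C\sqrt N\,\|FX'-GFX\|.
$$

Cauchy–Schwarz also shows that $Q$ is $CN$-Lipschitz on bounded sets.

Call $\Sigma\subset\Omega$ *safe* if, for some $c>0$ and all large $N$, we have $\inf_\Sigma Q\ge cN$ with probability at least $1-e^{-cN}$. It suffices to cover $\Omega$ by finitely many safe sets.

Decompose $V=XR+U$ with $X^{\mathsf T}U=0$. Then $\|R\|\le1$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $U$. Say that a pair has *exponent* $\beta$ if, for a standard Gaussian vector $f$,

$$
\Pr(\|q(f)\|\le u)\le C_\theta\,u^\theta\quad\text{for all }u>0\text{ and }0<\theta<\beta .
$$

The constants $C_\theta$ must be uniform over the pairs considered. Integrating this bound gives $\mathbb E\,e^{-\|q(f)\|/\eta}\le C\eta^\theta$.

**Lemma 6.** *Let $\Sigma_\eta\subset\Omega$ and $j\in\{0,1,P\}$. Suppose that, for small $\eta$, each $(X,V)\in\Sigma_\eta$ lies within $C\eta$ of a pair $(X,V_0)$ of exponent $\beta$, where the component of $V_0$ orthogonal to the columns of $X$ has rank at most $j$. If $\beta\alpha>(P+j)\rho$, then $\Sigma_\eta$ is safe for every sufficiently small $\eta$.*

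*Proof.* We first bound covering numbers. For $(X,V)\in\Omega$ there is an angle $\tau$ with $\sin\tau\ne0$ such that $X\cos\tau+V\sin\tau$ has $K$-sparse columns. Fix $l$, and let $S,S'$ be sets of size $K$ containing the supports of $x_l$ and of $x_l\cos\tau+v_l\sin\tau$.

The pair of entries $(x_{il},v_{il})$ is arbitrary on $S\cap S'$. It is proportional to $(\sin\tau,-\cos\tau)$ on $S\setminus S'$, proportional to $(0,1)$ on $S'\setminus S$, and zero elsewhere. Thus $(x_l,v_l)$ lies in a space of dimension $2K$, with an isometric parametrization that is Lipschitz in $\tau$. There are at most $4^N$ choices of $(S,S')$. The possible pairs $(x_l,v_l)$ are therefore covered by $C^N\eta^{-2K-1}$ balls of radius $\eta$. For $x_l$ alone, $C^N\eta^{-K}$ balls suffice.

On $\Sigma_\eta$, the matrix $V$ is determined within $C\eta$ by $X$, by $j$ of its own columns, and by a bounded number of bounded coefficients. This is clear for $j=0$ and $j=P$. For $j=1$, we have $U=wa^{\mathsf T}+O(\eta)$ with $\|a\|=1$. Choosing $l$ with $|a_l|\ge P^{-1/2}$ gives

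$$
V=XR+(v_l-XR\,\mathbf e_l)\,a^{\mathsf T}/a_l+O(\eta).
$$

Hence $\Sigma_\eta$ is covered by $C^N\eta^{-(P+j)K-C}$ balls of radius $C\eta$. After increasing $C$, we can take their centres among the pairs $(X,V_0)$.

If $Q\le\eta N$ somewhere on $\Sigma_\eta$, then $Q\le C\eta N$ at some centre. For a fixed centre,

$$
\Pr(Q\le C\eta N)\le e^{CN}\big(\mathbb E\,e^{-\|q(f)\|/\eta}\big)^M\le C^N\eta^{\theta M}. \tag{10}
$$

Choose $\theta<\beta$ with $\theta\alpha>(P+j)\rho$. The union bound is $C^N\eta^{\theta M-(P+j)K-C}$, which is at most $e^{-N}$ for small $\eta$ and large $N$. ∎

### 3.2 Two and three signals

The vectors $z=X^{\mathsf T}f$ and $h=U^{\mathsf T}f$ are independent, and

$$
q=z\times(R^{\mathsf T}z+h).
$$

The density of $z$ is at most $C$ times that of $\mathcal N(0,\kappa^2I)$. In upper bounds we may therefore treat $z$ as isotropic.

We need two facts about a quadratic form $p(z)$ with bounded coefficients.

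* If $\|p\|\ge c$, choose a unit vector $n$ with $|p(n)|\ge c'$. On each line parallel to $n$, the set $\{|p|\le u\}$ has length at most $C\sqrt u$. So $\Pr(|p|\le u)\le C\sqrt u$.
* If two eigenvalues of $p$ have modulus at least $c$, then $\Pr(|p|\le u)\le C_\theta u^\theta$ for all $\theta<1$. Indeed, a squared Gaussian has a density in $L^r$ for all $r<2$. By Young's inequality, $p$ has a density in $L^r$ for all finite $r$, and Hölder's inequality gives the claim.

**Two signals, $\alpha>4\rho$.** On $\{\sigma_1\le\eta\}$, take $V_0=XR$. The form $z\times R^{\mathsf T}z$ depends linearly on $R$ and vanishes identically only when $R$ is scalar. Since $V$ is at distance $1$ from the multiples of $X$, this form has norm at least $c$ for small $\eta$. Lemma 6, with $j=0$ and $\beta=1/2$, shows that $\{\sigma_1\le s\}$ is safe for some $s>0$.

On $\{\sigma_1>s\}$, let $a$ be a top right singular vector of $U$. Given $z$, the variable $q$ is Gaussian with standard deviation at least $s|z\times a|$. For $\theta<1$ we get

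$$
\Pr(|q|\le u)\le Cu^\theta\,\mathbb E|z\times a|^{-\theta}\le C_\theta u^\theta .
$$

Lemma 6 applies with $V_0=V$, $j=2$ and $\beta=1$. Thus $\Omega$ is safe.

**Three signals, $\alpha>3\rho$.** We cover $\Omega$ by four regions, whose thresholds are fixed one after another.

*Region 1.* Let $\Sigma^1_\eta$ consist of the pairs for which $V$ is within $\eta$ of a matrix $\lambda X+va^{\mathsf T}$ with $\|a\|=1$. The ambiguities behind the bound $3K-1$ are of this type.

Multiplying by a unit vector orthogonal to $a$ shows that $|\lambda|\le2$. Choose $l$ with $|a_l|\ge1/\sqrt3$ and replace $v$ by $(v_l-\lambda x_l)/a_l$. Now $v$ is $2K$-sparse, and $V_0=\lambda X+va^{\mathsf T}$ is within $C\eta$ of $V$. For small $\eta$ we have $\|v\|\ge1/2$, because $V$ is at distance $1$ from the multiples of $X$. For the pair $(X,V_0)$,

$$
\|q\|=|f\cdot v|\,\|z\times a\|.
$$

Take a unit vector $b$ orthogonal to $a$ and to $X^{\mathsf T}v$. Then $\|q\|\ge|f\cdot v|\,|f\cdot Xb|$, a product of independent Gaussians. So this pair has exponent $1$. That is not enough for Lemma 6, and we also need the sparsity of $v$.

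Fix $\gamma>0$ with $2\alpha>(6+\gamma)\rho$. We claim that for some $c_0>0$, with probability at least $1-e^{-cN}$, every $2K$-sparse unit vector $\hat v$ satisfies

$$
\#\{\mu:|f_\mu\cdot\hat v|<2c_0\}\le(2+\gamma)K. \tag{11}
$$

To see this, take a $c_0$-net of these vectors, of size $C^Nc_0^{-2K}$. If (11) fails, then for some net point and some $m=\lceil(2+\gamma)K\rceil$ sensors, the vector of these $m$ projections has norm at most $Cc_0\sqrt N$. Each such event has probability at most $(Cc_0)^m$. The union bound is $C^Nc_0^{\gamma K}$, with $C$ independent of $c_0$. This proves the claim.

Let $\chi(f)$ be the indicator of $|f\cdot v|<c_0$. On the event (11) we have $\eta^{-(2+\gamma)K}\prod_\mu\eta^{\chi(f_\mu)}\ge1$. Since $\Pr(\|z\times a\|\le u)\le Cu^2$, for every $\theta<2$,

$$
\mathbb E\big[e^{-\|q\|/\eta}\eta^{\chi}\big]\le\mathbb E\,e^{-c_0\|z\times a\|/\eta}+\eta\,\mathbb E\,e^{-\|q\|/\eta}\le C\eta^\theta .
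$$

In place of (10), the probability that (11) holds and $Q\le C\eta N$ at a given centre is thus at most $C^N\eta^{\theta M-(2+\gamma)K}$. The covering in Lemma 6, with $j=1$, gives the union bound $C^N\eta^{\theta M-(6+\gamma)K-C}$. Taking $\theta$ close to $2$, we find $s_1>0$ such that $\Sigma^1_{s_1}$ is safe.

*A consequence of leaving Region 1.* For $a\in\mathbb R^3$, define the quadratic form

$$
p_a(z)=a\cdot(z\times R^{\mathsf T}z).
$$

For a unit vector $a$, it vanishes identically exactly when $R^{\mathsf T}z$ and $z$ have parallel projections on $a^\perp$ for all $z$. This means that $R=\lambda I+ba^{\mathsf T}$ for some $\lambda$ and $b$. By linearity and rotation invariance, every $R$ is within $C\|p_a\|$ of a matrix of this form.

Now suppose that $V$ is within $C\eta$ of $XR+wa^{\mathsf T}$ for some $w$. Then it is within $C\eta+C\|p_a\|$ of $\lambda X+(Xb+w)a^{\mathsf T}$. If $(X,V)\notin\Sigma^1_{s_1}$ and $\eta$ is small, it follows that

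$$
\|p_a\|\ge c. \tag{12}
$$

*Region 2.* On $\{\sigma_1\le\eta\}\setminus\Sigma^1_{s_1}$, take $V_0=XR$. Then (12) holds for every unit vector $a$, so the forms $p_a$ make up a three-dimensional space. A linear space of quadratic forms of rank at most one has dimension at most one. By compactness in $R$, there is therefore a unit vector $a$ for which $p_a$ has two eigenvalues of modulus at least $c$. Since $\|q\|\ge|p_a(z)|$, the pair has exponent $1$. Lemma 6, with $j=0$, shows that the region is safe for some $\eta=s_2>0$.

*Region 3.* On $\{\sigma_1>s_2,\ \sigma_2\le\eta\}\setminus\Sigma^1_{s_1}$, take $V_0=XR+wa^{\mathsf T}$, where $wa^{\mathsf T}$ is a best rank-one approximation of $U$ and $\|a\|=1$. Then

$$
q=z\times R^{\mathsf T}z+(f\cdot w)\,z\times a,\qquad a\cdot q=p_a(z).
$$

By (12), there is a unit vector $n$ with $|p_a(n)|\ge c$. Let $b$ be a unit vector orthogonal to $a$ and $n$, so that $\|z\times a\|\ge|b\cdot z|$. Conditioning on $z$ gives, for $\theta<1$,

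$$
\Pr(\|q\|\le u)\le C\,\mathbb E\Big[\mathbf 1_{\{|p_a(z)|\le u\}}\,\frac{u^\theta}{|b\cdot z|^\theta}\Big]\le C_\theta\,u^{\theta+1/2}.
$$

For the last step, integrate first along the lines parallel to $n$, on which $b\cdot z$ is constant. Lemma 6 applies with $j=1$ and $\beta=3/2$, because $3\alpha/2>4\rho$. The region is safe for some $\eta=s_3>0$.

*Region 4.* On $\{\sigma_2>s_3\}$, take $V_0=V$, and let $a_1,a_2,a_3$ be the right singular vectors of $U$. Given $z$, the vector $q$ is Gaussian in the plane $z^\perp$. The vectors $z\times a_1$ and $z\times a_2$ span a parallelogram of area

$$
\|z\|\,|z\cdot a_3|\ge|z\cdot a_1|\,|z\cdot a_3| .
$$

The conditional density of $q$ is at most $C$ divided by this area. For $\theta<2$ we obtain

$$
\Pr(\|q\|\le u)\le Cu^\theta\,\mathbb E\big(|z\cdot a_1|\,|z\cdot a_3|\big)^{-\theta/2}\le C_\theta u^\theta .
$$

Lemma 6 applies with $j=3$ and $\beta=2$.

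The four regions cover $\Omega$, which proves Theorem 2(a). ∎

### 3.3 Noisy readings

**Corollary 7.** *In the setting of Theorem 2(a), fix $L\ge1$. With probability at least $1-e^{-cN}$, the following holds for all admissible $X$ of condition number at most $\kappa$, all gains in $[1/L,L]$, and all noise matrices $W$. Let $Y$ be the matrix of readings (1). Let $(\hat X,\hat D)$ minimize $\|\hat DY-F\hat X\|$ over matrices $\hat X$ with $K$-sparse columns and diagonal matrices $\hat D$ with entries in $[1/L,L]$. Then*

$$
\min_s\|X-s\hat X\|\le C\|W\|,
$$

*where $C$ does not depend on $N$.*

*Proof.* Assume (4) and $\|F\|_{\rm op}\le C$. Let $D=\operatorname{diag}(d_\mu)$ and $G=\hat DD^{-1}$. The true pair has residual $\|W\|$, so $\|F\hat X-GFX\|\le(1+L^2)\|W\|$. By (4), $\min_\lambda\|\hat X-\lambda X\|\le C\|W\|$.

Next apply (4) with the zero diagonal matrix, and with $X'$ obtained from $X$ by changing the sign of one column. This gives $\|FX\|\ge c\|X\|$, and hence $\|\hat X\|\ge c\|X\|-C\|W\|$.

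If $C\|W\|\ge c\|X\|/2$, take $s=0$. Otherwise $\|\hat X\|\ge c\|X\|/2$, and

$$
\min_s\|X-s\hat X\|=\frac{\|X\|}{\|\hat X\|}\,\min_\lambda\|\hat X-\lambda X\|\le C\|W\|. \qquad ∎
$$

The mean squared error, corrected for the global scale, is therefore at most a constant times the noise power.

## 4 Conclusion

For arbitrary positive gains and large signal dimension, blind calibration of all linearly independent $K$-sparse signals takes exactly $4K-2$ sensors with two signals and $3K-1$ with three or more. Unlike for typical signals, more data does not remove the cost of calibration. For nonnegative signals and positive matrices, it does. For Gaussian matrices with $\rho<1/2$, the lines $\alpha=4\rho$ and $\alpha=3\rho$ separate exact ambiguity from uniformly stable recovery of well-conditioned signals.

Several questions remain open. The estimator of Corollary 7 searches over all supports, and we do not know an efficient decoder at these rates. For gains confined to a small interval, Theorem 1 leaves a gap of one sensor. We have also not determined the transition for $\rho\ge1/2$, or for the more general transfer functions allowed in [1].
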